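# A Short Proof That ISO Learning Converges in a Closed Loop Under a Phase Condition on the Reflex

Claude

*Autonomous unpublished manuscript*

**Porr, von Ferber, and Wörgötter (2003) argued that isotropic sequence order (ISO) learning, placed in a sensor-motor loop, converges to an approximation of the inverse controller of its reflex. Here we give a short proof of a corrected form of this result, in their model of slow learning without feedback to the predictive sensor. A correction is unavoidable, because learning diverges in some loops that meet all their assumptions. For δ-pulse input and resonators that are orthogonal or share one frequency, we find the exact condition for convergence. For general filters, we prove convergence without orthogonality if the stable reflex lags by less than half a period at every frequency, or if it is low-pass and sufficiently fast. If, in addition, the predictive inputs are uncorrelated with each other's derivatives, the remaining reflex activity is within a system-dependent factor of the least attainable.**

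## 1 Introduction

A reflex answers a disturbance only after the disturbance has been felt. ISO learning (Porr & Wörgötter, 2003) uses an earlier sensor signal to make the reflex unnecessary. The feedforward pathway that does this perfectly is called the inverse controller. Porr, von Ferber, and Wörgötter (2003), cited below as PFW, determined this controller, argued that sums of resonators approximate it, and argued that the weights converge to such a solution.

The last step carries the difficulty. PFW assume orthogonal filters, a stable low-pass reflex, and a short disturbance. They obtain the sign of a weight change from an autocorrelation function and the derivative of a δ-pulse, and they examine nonorthogonal resonators numerically. Related accounts are Porr and Wörgötter (2002) and Porr (2003). Later work changed the learning rule to improve its stability (Porr & Wörgötter, 2006) or solved simple closed-loop cases (Kulvicius, Kolodziejski, Tamosiunaite, Porr, & Wörgötter, 2010). We know of no complete proof of the original claim.

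Taken literally, that claim is false, so we do not prove it as stated. With one resonator of angular frequency $b$, a δ-pulse, and a reflex that is a pure delay $\tau$, learning converges exactly when $\sin b\tau>0$. The missing hypothesis concerns the phase of the reflex. Once it is identified, convergence follows from one identity, and orthogonality can be dropped in the general results.

The ideas we use have precedents. A signal-weighted positivity condition governs slow adaptation in adaptive control (Kokotović, Riedle, & Praly, 1985). Our condition (a) below is the frequency condition for strictly negative-imaginary systems, whose preservation under feedback is known (Petersen & Lanzon, 2010). Evaluation at mirrored poles is standard in rational approximation (Meier & Luenberger, 1967), and our error bound follows the pattern of Céa (1964). No theorem from these works is needed.

Section 2 recalls the learning rule. Section 3 derives the inverse controller, approximates it by resonators, and proves convergence. The appendix treats pulses of finite duration and shows that adding resonators need not bring the learned controller close to the inverse controller.

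## 2 The ISO Learning Rule in Brief

Signals are real and vanish for $t<0$. Capitals denote Laplace transforms, and a transfer function written before a signal denotes the filtered signal. We put $\langle y,\tilde y\rangle=\int y\tilde y\,dt$ and $\|y\|^2=\langle y,y\rangle$, the energy of $y$.

The neuron has a reflex input $x_0$ and a predictive input $x_1$. Its output is

$$V=\rho_0H_0X_0+H_VX_1,\qquad H_V=\sum_{k=1}^N\rho_kH_k. \tag{2.1}$$

The filtered predictive inputs are $U_k=H_kX_1$. A resonator of frequency $f$ and quality $Q>1/2$ is the filter

$$h(t)=\frac{e^{-\alpha t}\sin bt}{b}\quad\leftrightarrow\quad H(s)=\frac1{s^2+2\alpha s+|z|^2}, \tag{2.2}$$

where $z=\alpha+ib$, $\alpha=\pi f/Q$, $|z|=2\pi f$, and $b>0$.

Like PFW, we study the integral form of the learning rule. The reflex weight $\rho_0$ is fixed. The weights $\rho=(\rho_1,\dots,\rho_N)$ are held constant during each presentation of the disturbance and then changed by

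$$\Delta\rho_j=\mu\langle u_j,v'\rangle=-\mu\langle u_j',v\rangle. \tag{2.3}$$

We assume that $u_1,\dots,u_N$ are linearly independent and that each $u_j$ and $u_j'$ has finite energy. For distinct resonators this holds whenever $X_1$ is bounded in the right half-plane and not identically zero.

We say that *learning converges* if there is a vector $\rho^*$ to which the weights tend geometrically, from every starting point and for every sufficiently small $\mu>0$.

## 3 Analysis of the Closed Loop

**3.1 The Reflex Loop.** A disturbance $d$ reaches the reflex loop after a delay $T>0$. We write $d_T(t)=d(t-T)$. The environment $P_0$ returns

$$X_0=P_0\,(V+e^{-sT}D). \tag{3.1}$$

Define

$$L=\rho_0H_0P_0,\qquad S=\frac1{1-L}. \tag{3.2}$$

Throughout, the reflex is *stable*, meaning that $S$ is analytic and bounded for $\operatorname{Re}s>0$. The basic example is *unity feedback*: $H_0=1$, $P_0=e^{-s\tau}$, and $-1<\rho_0<0$.

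**3.2 Adding the Predictive Pathway.** The predictive sensor receives $X_1=P_1(D+P_{01}V)$. Here $P_1$ is the environmental filter in front of it, and $P_{01}$ describes the influence of the motor output.

*3.2.1 The Inverse Controller.* Substituting both sensor signals into equation 2.1 gives

$$(1-L-H_VP_1P_{01})(V+e^{-sT}D)=\big[e^{-sT}+H_VP_1(1-P_{01}e^{-sT})\big]D. \tag{3.3}$$

We exclude the degenerate cases in which $D$, $P_0$, $P_1$, or the first factor on the left vanishes identically. Then $X_0=0$ holds exactly when the square bracket vanishes, that is, when $H_V$ equals

$$F=-\frac{P_1^{-1}e^{-sT}}{1-P_{01}e^{-sT}}. \tag{3.4}$$

This is the inverse controller found by PFW.

*3.2.2 Approximation by Resonators.* As in PFW, approximation here means agreement of Taylor coefficients at $s=0$. For $P_1=1$ and $P_{01}=0$, their resonator with $\alpha=b=1/T$ and weight $-2/T^2$ gives

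$$H_V=-\frac1{1+sT+s^2T^2/2}=F+O(s^3).$$

We now obtain every order, for every $F$ that is analytic at zero. This includes all rational $P_1$ and $P_{01}$ that are finite at zero with $P_1(0)\ne0$ and $P_{01}(0)\neq1$.

Take any $N$ distinct resonators with a common frequency, $|z_k|=\Omega$, and put $\eta=s/(s^2+\Omega^2)$. The geometric series gives

$$(s^2+\Omega^2)H_k=\frac1{1+2\alpha_k\eta}=\sum_{n\ge0}(-2\alpha_k)^n\eta^n. \tag{3.5}$$

Since $\eta$ is a local coordinate at zero, we can also expand $(s^2+\Omega^2)F=\sum_n\varphi_n\eta^n$, with real $\varphi_n$. The equations

$$\sum_k\rho_k(-2\alpha_k)^n=\varphi_n,\qquad 0\le n<N,$$

form a Vandermonde system with distinct nodes. Its solution gives $H_V=F+O(s^N)$.

*3.2.3 Convergence.* From now on $P_{01}=0$, as in the convergence analysis of PFW. For a weight vector $\xi$, write $w_\xi=\sum_k\xi_ku_k$. Equations 2.1 and 3.1 give

$$v=v_0+Sw_\rho,$$

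where $v_0=SL\,d_T$ is the response of the reflex alone. The learning rule is therefore

$$\Delta\rho=\mu(c-A\rho),\qquad A_{jk}=\langle u_j',Su_k\rangle,\qquad c_j=-\langle u_j',v_0\rangle. \tag{3.6}$$

We assume that $c$ is finite, since otherwise the rule has no meaning. This holds if $v_0$ has finite energy. It also holds for resonators under unity feedback with $d=x_1=\delta$, where $c_j=-\sum_{n\ge1}\rho_0^nh_j'(T+n\tau)$.

The filters are *orthogonal* in the sense of PFW (their equation 3.21) when $A$ is diagonal. We measure the activity of the reflex by its share of the output, $r_\rho=v-w_\rho$, whose transform is $\rho_0H_0X_0$.

**Theorem.** *Under the assumptions above, learning converges in each of the following cases.*

*(a) $\operatorname{Im}L(i\omega)>0$ for all $\omega>0$. That is, the phase lag of $-L$ lies strictly between $0$ and $\pi$.*

*(b) $L(s)=-K(\tau s)$, where $K$ is a stable proper rational function, possibly multiplied by a delay, with $K'(0)<0$. The time scale $\tau>0$ is below a threshold that depends on $K$ and the $u_k$.*

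*(c) $x_1=\delta$, the filters are resonators that are orthogonal or have a common frequency, and $\operatorname{Im}L(z_j)>0$ for every $j$. For this input and these filters, the inequalities are also necessary.*

*The limit $\rho^*$ is the only stationary weight vector. Suppose, in addition, that*

$$\langle u_j',u_k\rangle=0\quad\text{for all }j,k. \tag{3.7}$$

*Then $\rho^*$ realizes the inverse controller whenever some weight vector does. More generally, if $v_0$ has finite energy, then*

$$\|r_{\rho^*}\|\le C\min_\sigma\|r_\sigma\|, \tag{3.8}$$

*where $C$ depends only on $L$ and the $u_k$.*

Case (a) includes every loop in which $-L$ is a first-order low-pass or a resonator with positive gain. Case (b) includes every stable loop in which $-L$ is a cascade of such filters and delays, because each factor contributes a negative term to $K'(0)/K(0)$. In particular, it includes unity feedback. Neither case requires orthogonality or a short disturbance.

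Equation 3.7 is the orthogonality condition with the reflex switched off. PFW use it implicitly when they keep only the diagonal term in their equation 3.24. It always holds for $N=1$, and we will see that it holds for the common-frequency resonators of case (c).

*Proof of (a) and (b).* Since $\operatorname{Im}S=|S|^2\operatorname{Im}L$, Plancherel's theorem gives

$$\xi^{\mathsf T}A\xi=\langle w_\xi',Sw_\xi\rangle=\frac1\pi\int_0^\infty\omega\,\operatorname{Im}L(i\omega)\,|S(i\omega)W_\xi(i\omega)|^2\,d\omega. \tag{3.9}$$

In case (a), this is positive for every $\xi\ne0$.

In case (b), $K$ is bounded and smooth on the imaginary axis and real at zero. Hence $|\operatorname{Im}L(i\omega)|\le M\tau\omega$ for a constant $M$. The bound on $S$ does not depend on $\tau$, so dominated convergence yields

$$\lim_{\tau\to0}\frac{\xi^{\mathsf T}A\xi}{\tau}=\frac{-K'(0)}{(1+K(0))^2}\,\|w_\xi'\|^2. \tag{3.10}$$

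The limit is a positive definite quadratic form on $\mathbb R^N$. Pointwise convergence of quadratic forms implies convergence of their coefficients, so $\xi^{\mathsf T}A\xi$ is positive definite for small $\tau$.

In both cases, then, $\xi^{\mathsf T}A\xi\ge\lambda|\xi|^2$ for some $\lambda>0$. Thus $A$ is invertible, and we set $\rho^*=A^{-1}c$. One presentation replaces the error $\xi=\rho-\rho^*$ by $\xi-\mu A\xi$. For $0<\mu\le\lambda/\|A\|^2$,

$$|\xi-\mu A\xi|^2\le(1-2\mu\lambda+\mu^2\|A\|^2)|\xi|^2\le(1-\mu\lambda)|\xi|^2. \tag{3.11}$$

Hence learning converges. ∎

*Proof of the statements about the limit.* Whenever learning converges, $\rho^*$ is the only solution of $A\rho=c$, so $A$ is invertible. Under equation 3.7, the part $w_\sigma$ of the output contributes nothing to the weight change. Therefore, for every $\sigma$,

$$\big(A(\rho^*-\sigma)\big)_j=(c-A\sigma)_j=-\langle u_j',r_\sigma\rangle. \tag{3.12}$$

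If $\sigma$ realizes the inverse controller, then $r_\sigma=0$, and so $\rho^*=\sigma$. In general, $|\rho^*-\sigma|\le\|A^{-1}\|\,B_1\|r_\sigma\|$, where $B_1^2=\sum_j\|u_j'\|^2$. Since $r_{\rho^*}=r_\sigma+(S-1)w_{\rho^*-\sigma}$, equation 3.8 follows with

$$C=1+B_0B_1\|A^{-1}\|\sup_{\operatorname{Re}s>0}|S-1|,\qquad B_0^2=\sum_j\|u_j\|^2.\qquad∎$$

*3.2.4 The Exact Condition for Resonators.* A resonator has $h(t)=-\operatorname{Im}(e^{-zt})/b$. For a signal $y$ of finite energy, the definition of the Laplace transform therefore gives

$$\langle h,y\rangle=-\frac{\operatorname{Im}Y(z)}b,\qquad\langle h',y\rangle=\frac{\operatorname{Im}[zY(z)]}b. \tag{3.13}$$

*Proof of (c).* Here $u_k=h_k$. If $|z_j|=|z_k|$, and in particular if $j=k$, then

$$z_jH_k(z_j)=\frac1{z_j+2\alpha_k+\bar z_j}=\frac1{2\alpha_j+2\alpha_k}$$

is real. For such $j$ and $k$, equation 3.13 gives

$$\langle h_j',h_k\rangle=0,\qquad A_{jk}=\frac{\gamma_j}{2\alpha_j+2\alpha_k},\qquad\gamma_j=\frac{|S(z_j)|^2\operatorname{Im}L(z_j)}{b_j}. \tag{3.14}$$

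Thus $A=\Gamma G$, where $\Gamma=\operatorname{diag}(\gamma_j)$ and $G$ is symmetric and positive definite. For orthogonal resonators, $G=\operatorname{diag}(1/(4\alpha_j))$. For a common frequency, $G$ is the Gram matrix of the independent functions $e^{-2\alpha_jt}$, and equation 3.14 also verifies equation 3.7.

The matrix $A$ is similar to the symmetric matrix $G^{1/2}\Gamma G^{1/2}$. Its eigenvalues are therefore real, and they are all positive exactly when all $\gamma_j$ are. In that case the eigenvalues of $I-\mu A$ lie in $(0,1)$ for small $\mu$, and learning converges. Otherwise one of them is at least $1$ for every $\mu>0$, and it does not. ∎

For unity feedback, $\operatorname{Im}L(z)=|\rho_0|e^{-\alpha\tau}\sin b\tau$. The condition in case (c) becomes

$$\sin b_j\tau>0\quad\text{for every }j, \tag{3.15}$$

which holds whenever all $f_j\tau\le1/2$.

Now take $N=1$, $D=P_1=1$, and $b\tau=3\pi/2$. The assumptions of PFW's unity feedback proof are met, but $A_{11}<0$, so every perturbation grows. The discrepancy has a simple source. If $a$ is the autocorrelation of $u_1$, then

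$$A_{11}=\sum_{n\ge0}\rho_0^n\,a'(n\tau).$$

PFW keep only the contribution at time zero. That term vanishes, because $a$ is even and continuously differentiable. The sign is decided by the later echoes of the loop.

## 4 Discussion

The general convergence proof consists of equations 3.9 to 3.11. It is short because it follows the length of the whole error vector. Cross terms between filters are then absorbed into $|W_\xi|^2$ and need be neither assumed away nor estimated. The result is global and comes with a rate, and the existence of a stationary point is proved along the way. If one assumes, as PFW do, that the desired weights are stationary, uniqueness identifies them with the limit even without equation 3.7.

The results have limits. We keep PFW's integral form of the rule and their choice $P_{01}=0$, which we regard as an assumption. The threshold in case (b) depends on the filter bank. For the parameter range that PFW integrate numerically, we prove the sign of the diagonal entries, but not convergence of the whole bank.

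The learned weights also need not be the Taylor weights of section 3.2.2, and the constant in equation 3.8 may be large. Section A.2 shows that a bank able to approximate the inverse controller need not learn it.

Two questions remain. Is there a criterion as simple as equation 3.15 for nonorthogonal resonators of different frequencies? And for which banks does the constant in equation 3.8 stay bounded as $N$ grows?

## Appendix

Here we assume unity feedback, $P_1=1$, and resonator filters. Neither part is needed for the theorem.

**A.1 Pulses of Finite Duration.** PFW allow any disturbance shorter than the loop delay. Let $d\ne0$ be integrable and supported in $[0,\tau]$. We show that *for orthogonal resonators, learning converges exactly when*

$$\operatorname{Im}\frac{D(z_j)D(-z_j)}{e^{z_j\tau}+|\rho_0|}<0\quad\text{for every }j. \tag{A.1}$$

Since $A$ is diagonal, convergence means that every $A_{jj}>0$. Drop the index on $h$, $u$, and $z$. By equation 3.13 and $zH(z)=1/(4\alpha)$,

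$$\langle h',h(\cdot-t)\rangle=\frac{\operatorname{Im}e^{-zt}}{4\alpha b}\qquad(t\ge0).$$

For $n\ge1$ and $t_1,t_2\in[0,\tau]$, we may take $t=n\tau+t_2-t_1$. Integrating against $d(t_1)d(t_2)$ gives

$$\langle u',u(\cdot-n\tau)\rangle=\frac{\operatorname{Im}[D(z)D(-z)e^{-nz\tau}]}{4\alpha b}.$$

Now $S=\sum_{n\ge0}\rho_0^ne^{-ns\tau}$ and $\langle u',u\rangle=0$. Summing the geometric series yields

$$A_{jj}=-\frac{|\rho_0|}{4\alpha b}\operatorname{Im}\frac{D(z)D(-z)}{e^{z\tau}+|\rho_0|}, \tag{A.2}$$

which proves the criterion.

*The criterion holds whenever $d\ge0$ and all $f_j\tau\le0.1$,* which covers the frequencies of PFW's numerical study. Indeed,

$$D(z)D(-z)=\iint d(t_1)d(t_2)\cosh\big(z(t_1-t_2)\big)\,dt_1dt_2.$$

It therefore suffices to show that $\cosh zt$ has a smaller argument than $e^{z\tau}+|\rho_0|$ for $0\le t\le\tau$. Since $\alpha\tau,b\tau\le\pi/5$, both arguments lie in $[0,\pi/2)$. Their tangents are

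$$\tanh\alpha t\,\tan bt\qquad\text{and}\qquad\frac{\sin b\tau}{\cos b\tau+|\rho_0|e^{-\alpha\tau}}.$$

The first is largest at $t=\tau$, where the required inequality rearranges to $|\rho_0|\sinh\alpha\tau<\cos b\tau$. This holds because $\sinh(\pi/5)<0.7<\cos(\pi/5)$.

**A.2 Large Filter Banks.** Let $d\neq0$ be a smooth pulse shorter than $\tau$. Choose distinct $z_1,z_2,\dots$ dense in a nonempty open subset of the quadrant $\alpha,b>0$, and use the first $N$ resonators. We show that *as $N\to\infty$, suitable weights give $\|x_0\|\to0$, whereas any sequence of stationary weights gives $\liminf\|x_0\|\ge\|d\|$.*

Suppose that a signal $y$ of finite energy is orthogonal to every $h_k$, or to every $h_k'$. By equation 3.13, the analytic function $Y(z)$, respectively $zY(z)$, is real on an open set and hence constant. Finite energy then forces $y=0$. Thus each of the two families spans a dense subspace of $L^2(0,\infty)$.

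Convolution with $d$ is continuous on this space, and $d_T$ is a limit of convolutions of $d$ with narrow unit pulses at $T$. Hence $d_T$ lies in the closed span of the $u_k$ and in that of the $u_k'$.

Under unity feedback,

$$\|x_0\|=\|v+d_T\|=\|S(w_\rho+d_T)\|.$$

Choosing $w_\rho\to-d_T$ proves the first assertion. For the second, choose $y_N\to d_T$ with $y_N$ in the span of $u_1',\dots,u_N'$. At stationary weights, equation 2.3 gives $\langle y_N,v\rangle=0$. Therefore

$$\|x_0\|\ge\frac{\langle y_N,v+d_T\rangle}{\|y_N\|}=\frac{\langle y_N,d_T\rangle}{\|y_N\|}\longrightarrow\|d\|. \tag{A.3}$$

In the limit, stationary weights of such a bank do no better than switching the motor output off.

## References

Céa, J. (1964). Approximation variationnelle des problèmes aux limites. *Annales de l'Institut Fourier, 14*(2), 345–444.

Kokotović, P., Riedle, B., & Praly, L. (1985). On a stability criterion for continuous slow adaptation. *Systems & Control Letters, 6*, 7–14.

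Kulvicius, T., Kolodziejski, C., Tamosiunaite, M., Porr, B., & Wörgötter, F. (2010). Behavioral analysis of differential Hebbian learning in closed-loop systems. *Biological Cybernetics, 103*, 255–271.

Meier, L., & Luenberger, D. G. (1967). Approximation of linear constant systems. *IEEE Transactions on Automatic Control, 12*, 585–588.

Petersen, I. R., & Lanzon, A. (2010). Feedback control of negative-imaginary systems. *IEEE Control Systems Magazine, 30*(5), 54–72. arXiv:1401.7745.

Porr, B. (2003). *Sequence-learning in a self-referential closed-loop behavioural system.* Doctoral dissertation, University of Stirling.

Porr, B., von Ferber, C., & Wörgötter, F. (2003). ISO learning approximates a solution to the inverse-controller problem in an unsupervised behavioral paradigm. *Neural Computation, 15*, 865–884.

Porr, B., & Wörgötter, F. (2002). Learning a forward model of a reflex. In *Advances in Neural Information Processing Systems, 15*.

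Porr, B., & Wörgötter, F. (2003). Isotropic sequence order learning. *Neural Computation, 15*, 831–864.

Porr, B., & Wörgötter, F. (2006). Strongly improved stability and faster convergence of temporal sequence learning by using input correlations only. *Neural Computation, 18*, 1380–1412.
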